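# Nonlinear Two-Time-Scale Stochastic Approximation: How Far Below the Noise Floor the Slow Iterate Can Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Aggarwal studied a normal form for two-time-scale stochastic approximation with stepsizes $\alpha_k\asymp k^{-a}$, $a\in(1/2,1)$, and $\beta_k\asymp k^{-1}$, and a remainder of order $1+\rho$, $\rho\in[0,1]$. They proved that the slow mean-square error is $O(k^{-1}+k^{-s})$, where $s=a(1+\rho)$, and that this is sharp in the worst case. We determine how much smaller the error of an individual instance can be. We assume martingale noise with bounded conditional fourth moments and uniformly positive definite conditional covariance.

If $s<1$, the mean-square exponents that occur fill exactly the interval $[s,2-s]$. If $s\ge1$, only the exponent $1$ occurs. Thus $k^{-1}$ is a noise floor only when $s\ge1$. The lower bound $k^{-\max\{1,2-s\}}$ holds for general nonlinear recursions that converge with positive probability, under a local expansion and fast stability.

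We then fix any nonlinear, homogeneous $C^{1,\rho}$ remainder and a scalar slow variable, and measure the error from its deterministic bias curve. If the fast-noise covariance deviates from a fixed matrix by at most a multiple of the $\theta$-th power of this error, $0\le\theta<1$, the exponents fill exactly
$$\Big[\min\Big\{1,\frac{s}{1-\theta}\Big\},\ \max\Big\{1,\frac{2-s}{1+\theta}\Big\}\Big].$$
This gives a second phase transition at $a(1+\rho)+\theta=1$.

## 1 Introduction

Two-time-scale stochastic approximation (TTSA) solves a pair of coupled equations by the iteration
$$x_{k+1}=x_k+\alpha_k\big(h(x_k,y_k)+\xi_{k+1}\big),\qquad y_{k+1}=y_k+\beta_k\big(g(x_k,y_k)+\zeta_{k+1}\big).\tag{1}$$
We take $\alpha_k\asymp k^{-a}$ with $a\in(1/2,1)$, and $\beta_k\asymp k^{-1}$.

When the conditional noise covariances converge, the slow iterate satisfies a central limit theorem at scale $k^{-1/2}$, both for linear drifts [2] and for drifts with second-order remainders [3]. Han, Li and Zhang [4] proved a finite-time $O(k^{-1})$ bound under nested local linearity. Chandak [5] proved $O(k^{-a})$ for Lipschitz contractive systems. Sarkar and Aggarwal [1] interpolated between these rates in the **normal form**
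$$X_{k+1}=(I-\alpha_kA)X_k+\alpha_k\xi_{k+1},\qquad Y_{k+1}=(I-\beta_kB)Y_k+\beta_k\big(HX_k+R(X_k)+\zeta_{k+1}\big).\tag{2}$$
For $\|R(x)\|\le L\|x\|^{1+\rho}$ they showed that $\mathbb E\|Y_k\|^2\le C(k^{-1}+k^{-s})$, where $s=a(1+\rho)$.

The lower bounds in [1], [4] and, for constant stepsizes, [6] exhibit particular slow instances. In [1], the term $k^{-1}$ is treated as an intrinsic noise floor. It is also observed there that special instances, such as those with odd remainders, can beat $k^{-s}$. We study the limit of such improvements.

> *With nondegenerate noise, how fast can the slow iterate converge?*

**The exact range of rates.** For $s<1$ the best rate is $k^{-(2-s)}$, the reflection of the worst-case exponent about $1$. The outcome depends on how the covariance of the *fast* noise responds to the *slow* error. We measure this response by a Hölder exponent $\theta$, where $\theta=0$ imposes no restriction.

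| Drift and stepsizes | Fast-noise covariance | Mean-square exponents |
|---|---|---|
| $s\ge1$ | unrestricted | $\{1\}$ |
| $s<1$ | $1-s\le\theta<1$ | $\{1\}$ |
| $s<1$ | $0<\theta<1-s$ | $[s/(1-\theta),\,(2-s)/(1+\theta)]$ |
| $s<1$ | unrestricted | $[s,\,2-s]$ |

*Table 1. Exponents for one fixed nonlinear, homogeneous $C^{1,\rho}$ remainder and a scalar slow variable. The error is measured from the bias curve of Section 2, which vanishes for odd remainders.*

**Why the noise floor can be crossed.** The Abel transform of [1] turns the linear term $HX_k$ into a martingale, whatever the covariance of $\xi_{k+1}$. For a nonlinear term, the corresponding transform leaves a predictable residue that is linear in the covariance. The residue has size up to $k^{-s/2}$ and can point towards the equilibrium. When $s<1$, it confines the slow iterate more tightly than $-BY_k$ does.

**Technical novelty and earlier ideas.** Rates faster than $k^{-1}$ are known when the noise vanishes at the solution [7]. They are also known for the Robbins–Monro scheme when the mean field has infinite slope at its root [8]. In our examples the noise does not vanish, the drift is locally Lipschitz, and the reduced slow drift is linear.

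Our tools have classical origins: Poisson-equation correctors [9, 10], last-exit decompositions for processes with negative drift [11], and anticoncentration of martingales [12]. The new step is to use the Hessian of the corrector both to bound what a changing covariance can do and to build noises that attain the bound.

**Contributions.**

1. We prove two-sided bounds for every normal form with a homogeneous $C^{1,\rho}$ remainder and nondegenerate noise (Theorem 3.1).
2. For a scalar slow variable, we attain both bounds for every such remainder that is not linear (Theorem 3.2).
3. For $\rho,\theta>0$, we find the non-Gaussian limit law of the fast examples (Proposition 3.5).
4. We prove the floor $k^{-\max\{1,2-s\}}$ for the general recursion (1) near an equilibrium, without homogeneity (Theorem 4.1).

## 2 Normal form and noise classes

Time starts at a large integer $k_0$, from deterministic initial values. Put
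$$\alpha_k=\alpha_0k^{-a},\qquad\beta_k=\beta_0k^{-1},\qquad p=1+\rho,\qquad s=ap,$$
where $a\in(1/2,1)$ and $\rho\in[0,1]$. The iterates lie in $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$. We write $\mathbb E_k$ for expectation given the past $\mathcal F_k$, and $\|\cdot\|_r$ for the $L^r$ norm.

**Assumption 2.1 (Stability).** There are $\lambda,b>0$ with $b\beta_0>1/2$ such that $\|I-\alpha_kA\|\le1-\lambda\alpha_k$ and $\|I-\beta_kB\|\le1-b\beta_k$. Also, $\alpha_k\|A\|\le1/2$ and $\beta_k\|B\|\le1/2$.

**Assumption 2.2 (Nondegenerate noise).** For some $K$, the vector $\nu_{k+1}=(\xi_{k+1},\zeta_{k+1})$ satisfies
$$\mathbb E_k\nu_{k+1}=0,\qquad\mathbb E_k\|\nu_{k+1}\|^4\le K,\qquad\mathbb E_k\nu_{k+1}\nu_{k+1}^\top\succeq K^{-1}I.$$

These are the conditions of [1], with nondegeneracy and a fourth moment for $\zeta$ added.

**Assumption 2.3 (Homogeneous $C^{1,\rho}$ remainder).** We have $R(tx)=t^pR(x)$ for $t>0$. If $\rho=0$, then $R$ is Lipschitz. If $\rho>0$, then $R$ has a globally $\rho$-Hölder derivative.

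Fix a positive definite reference covariance $\Sigma$. Let $\pi=N(0,Q)$, where $AQ+QA^\top=\Sigma$. This is the invariant law of the Ornstein–Uhlenbeck generator
$$\mathcal L\phi(u)=-\langle Au,\nabla\phi(u)\rangle+\tfrac12\operatorname{tr}\big(\Sigma D^2\phi(u)\big).$$
Define the deterministic *bias curve* by
$$\bar y_{k_0}=0,\qquad\bar y_{k+1}=(I-\beta_kB)\bar y_k+\beta_k\alpha_k^{p/2}\pi(R),$$
and set
$$U_k=X_k/\sqrt{\alpha_k},\qquad V_k=Y_k-\bar y_k,\qquad\Sigma_k=\mathbb E_k\xi_{k+1}\xi_{k+1}^\top.$$
If $\pi(R)=0$, and in particular if $R$ is odd, then $V_k=Y_k$.

For $\theta\in[0,1)$, let $\mathcal N_\theta$ be the class of noises that satisfy Assumption 2.2 and, for some $L$,
$$\|\Sigma_k-\Sigma\|\le L\|V_k\|^\theta\qquad\text{for all }k.\tag{3}$$
We use $0^0=1$, so $\mathcal N_0$ contains every noise satisfying Assumption 2.2. The classes decrease with $\theta$. Finally, put
$$q_-(\theta)=\min\Big\{1,\frac s{1-\theta}\Big\},\qquad q_+(\theta)=\max\Big\{1,\frac{2-s}{1+\theta}\Big\}.$$
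The notation $\asymp$ means two-sided bounds, up to positive constants, for all large indices.

## 3 Main results

**Theorem 3.1 (Two-sided bound).** Suppose Assumptions 2.1 and 2.3 hold and the noise is in $\mathcal N_\theta$. Then there are $c,C>0$ such that, for all large $k$,
$$c\,k^{-q_+(\theta)}\le\mathbb E\|V_k\|^2\le C\,k^{-q_-(\theta)}.$$

Appendix B contains the proof.

Now let $d_y=1$. Let $\phi$ be the solution of $\mathcal L\phi=\pi(R)-R$ given by Lemma A.2. Its Hessian is bounded and continuous. Call a bounded continuous field $G$ of symmetric matrices a *steering field* if
$$W:=\tfrac12\operatorname{tr}(G\,D^2\phi)\ge0\quad\text{and}\quad W\not\equiv0.$$
If $R$ is not linear, then $G=D^2\phi$ is a steering field. Indeed, $D^2\phi\equiv0$ would make $R=\pi(R)-\mathcal L\phi$ affine, and $R(0)=0$.

Given $\mathcal F_k$, let $\zeta_{k+1}\sim N(0,1)$ and $\xi_{k+1}\sim N(0,\Sigma_k)$ be independent, where
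$$\Sigma_k=\Sigma\pm\eta\,\operatorname{sgn}(V_k)\min\{|V_k|,1\}^\theta\,G(U_k).\tag{4}$$
We call the noise *restoring* for the minus sign and *repelling* for the plus sign.

**Theorem 3.2 (Both bounds are attained).** Suppose Assumptions 2.1 and 2.3 hold, $d_y=1$, and $G$ is a steering field. Let $0\le\theta<1-s$. For every sufficiently small $\eta>0$, both noises (4) belong to $\mathcal N_\theta$, and
$$\mathbb EV_k^2\asymp\begin{cases}k^{-(2-s)/(1+\theta)}&\text{for the restoring noise},\\ k^{-s/(1-\theta)}&\text{for the repelling noise}.\end{cases}$$

Appendix C contains the proof.

**Corollary 3.3 (Phase diagram of a fixed drift).** Suppose Assumptions 2.1 and 2.3 hold, $d_y=1$, and $R$ is not linear. Some noise in $\mathcal N_\theta$ gives $\mathbb EV_k^2\asymp k^{-q}$ if and only if $q_-(\theta)\le q\le q_+(\theta)$. In particular, all noises in $\mathcal N_\theta$ give the rate $k^{-1}$ exactly when $a(1+\rho)+\theta\ge1$.

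*Proof.* Necessity is Theorem 3.1. Gaussian noise with $\Sigma_k=\Sigma$ lies in every class, so it gives $q=1$. Every other $q$ in the interval equals $q_-(\theta')$ or $q_+(\theta')$ for some $\theta'\in[\theta,1-s)$. Apply Theorem 3.2 with $\theta'$. ∎

**Example 3.4 (A time-homogeneous family).** Take $d_x=2$, $A=\Sigma=I$, $B=\beta_0=1$, $H=0$, and
$$R(x)=|x_1|^p-|x_2|^p.$$
Then $\pi(R)=0$, so $V_k=Y_k$. The formula in Lemma A.2 gives $\phi(u)=\psi(u_1)-\psi(u_2)$, with $\psi$ convex and not affine. Hence $G=\operatorname{diag}(1,-1)$ is a steering field, and (4) is a fixed function of $Y_k$ alone.

For instance, let $a=3/5$ and $\rho=0$. Give the two fast noises the variances $1-\eta\operatorname{sgn}(Y_k)$ and $1+\eta\operatorname{sgn}(Y_k)$, with $\eta$ small. Then $\mathbb EY_k^2\asymp k^{-7/5}$. Exchanging the two variances gives $k^{-3/5}$. Deleting the remainder gives $k^{-1}$.

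**Proposition 3.5 (Limit law below the noise floor).** In Theorem 3.2, let $\rho>0$ and $\theta>0$, and use the restoring noise. Then $k^{q_+(\theta)/2}V_k$ converges in distribution to the law with density proportional to
$$\exp\Big(-\frac{2\eta\,\alpha_0^{p/2}\pi(W)}{(1+\theta)\beta_0\sigma^2}\,|v|^{1+\theta}\Big),\qquad\sigma^2=1+HA^{-1}\Sigma(HA^{-1})^\top.$$

Appendix D contains the proof.

**Remark 3.6 (Central limit theorems).** A central limit theorem with the nonlinear bias subtracted is proposed in [1] as future work. For $s<1$, the usual hypothesis of converging conditional covariances is not enough. Under the restoring noise with $0<\theta<1-s$, we have $\sum_k\mathbb EV_k^2<\infty$, so $\Sigma_k\to\Sigma$ almost surely. Yet $k\operatorname{Var}(Y_k)\to0$. No deterministic centering can give a nondegenerate limit at scale $k^{-1/2}$.

**Remark 3.7 (Interpretation).** The fast rate is a property of the instance and is not an acceleration method. The law of the fast noise carries information about the location of the root. The remainder passes that information to the slow update.

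## 4 Transfer of the floor to nonlinear TTSA

Consider (1), with the equilibrium placed at the origin. Suppose that, on a bounded neighborhood $\mathcal U$ of the origin,
$$\begin{aligned}\|h(x,y)+Ax\|+\|g(x,y)-Hx\|&\le L\big(\|x\|^{p}+\|y\|\big),\\ \langle x,h(x,y)\rangle&\le-\lambda\|x\|^2+L\|x\|\|y\|,\end{aligned}\tag{5}$$
where $A$ is invertible and $\lambda>0$. We require neither differentiability in $y$ nor stability of the slow dynamics. For $\rho=0$, condition (5) covers Lipschitz systems in which $x\mapsto x+h(x,y)$ is a contraction, as in [5].

**Theorem 4.1 (Universal floor).** Suppose (5) and Assumption 2.2 hold, and let $q=\max\{1,2-s\}$. Let $\Omega_k$ be the event that $(x_i,y_i)\in\mathcal U$ for all $k/2\le i\le k$. Then
$$\lim_{t\downarrow0}\ \limsup_{k\to\infty}\ \mathbb P\big(\Omega_k\cap\{\|y_k\|\le tk^{-q/2}\}\big)=0.$$
In particular, if the iterates converge to the origin with positive probability, then $\mathbb E\|y_k\|^2\ge ck^{-q}$ for some $c>0$ and all large $k$.

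**Corollary 4.2 (The whole normal-form class).** Consider all recursions (2) that satisfy Assumptions 2.1 and 2.2 and $\|R(x)\|\le L\|x\|^p$. One of them has $\mathbb E\|Y_k\|^2\asymp k^{-q}$ if and only if
$$\min\{1,s\}\le q\le\max\{1,2-s\}.$$

Both statements are proved in Appendix E.

## 5 Proof ideas

**A nonlinear Abel transform.** The Poisson equation splits $R(X_k)-\alpha_k^{p/2}\pi(R)$ into a martingale difference, a telescoping term, a small error, and the predictable term
$$\tfrac12\alpha_k^{p/2}\operatorname{tr}\big((\Sigma_k-\Sigma)D^2\phi(U_k)\big).$$
Under (3), the last term is a force of size at most $Ck^{-s/2}\|V_k\|^\theta$.

**Two balances.** An outward force is opposed by the linear drift. The balance $k^{-s/2}v^\theta=v$ gives the exponent $s/(1-\theta)$. An inward force is opposed by diffusion. The balance $k^{-s/2}v^{1+\theta}=\beta_k$ gives $(2-s)/(1+\theta)$.

**Why no instance does better.** Over the last $m$ steps, the noise moves the slow iterate by order $\sqrt m/k$. At error level $k^{-q_+/2}$, the force moves it by at most order $mk^{q_+/2-2}$. The noise dominates when $m$ is a small multiple of $k^{2-q_+}$.

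**Why the floor is attained.** The steering field gives the force the desired sign at every step. A second corrector shows that the average of $W(U_k)$ stays positive. The slow error therefore has negative drift after its last visit below $k^{-q_+/2}$, and a maximal inequality bounds the excursion.

## 6 Conclusion and Discussion

With nondegenerate noise, the threshold $a(1+\rho)=1$ of [1] governs the best case as well as the worst. At or above it, every normal-form instance has error of order $k^{-1}$. Below it, the exponents range over $[s,2-s]$, and a single drift can realize them all.

The refinement for $\theta>0$ is proved only for normal forms with homogeneous remainders. Attainment for an arbitrary prescribed remainder is proved only for $d_y=1$. Removing these restrictions remains open.

## A Fast moments and the nonlinear Abel transform

Positive constants $c,C$ do not depend on time indices. Put $\Pi_{j,k}=\prod_{i=j}^{k-1}(I-\beta_iB)$. Assumption 2.1 gives $\|\Pi_{j,k}\|\le(j/k)^{b\beta_0}$. Hence, as in [1, Appendix A], for $0\le u\le1/2$,
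$$\sum_{j<k}\beta_j\|\Pi_{j+1,k}\|j^{-u}\le Ck^{-u},\qquad\sum_{j<k}\beta_j^2\|\Pi_{j+1,k}\|^2\le Ck^{-1}.\tag{6}$$

**Lemma A.1 (Fast moments).** Suppose $r\ge2$ and $\mathbb E_k\|\xi_{k+1}\|^r$ is uniformly bounded. Then $\|U_k\|_r\le C_r$. For $k\ge N$, the same bound holds conditionally on $\mathcal F_N$ on the event $\{\|U_N\|\le1\}$, uniformly in $N$.

*Proof.* Let $\chi_{i,k}=\prod_{l=i}^{k-1}(1-\lambda\alpha_l)$. For large $l$ we have $1-\lambda\alpha_l\le\alpha_{l+1}/\alpha_l$, so $\chi_{i,k}\le C\alpha_k/\alpha_i$. The initial value therefore contributes $O(\sqrt{\alpha_k})$ to $X_k$. By Burkholder's inequality, the squared $L^r$ norm of the noise contribution is at most
$$C_r\sum_i\alpha_i^2\chi_{i+1,k}^2\le C_r\alpha_k\sum_i\alpha_i\chi_{i+1,k}\le C_r\alpha_k.\qquad∎$$

**Lemma A.2 (Poisson equation).** Let $F$ be Lipschitz, or have a globally Hölder derivative. Let $P_t$ be the semigroup of $\mathcal L$. Then
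$$\phi_F=\int_0^\infty\big(P_tF-\pi(F)\big)\,dt$$
solves $\mathcal L\phi_F=\pi(F)-F$. Its Hessian is bounded and is $\gamma$-Hölder for every $\gamma<1$.

*Proof.* The function $P_tF(u)$ is the mean of $F$ under $N(e^{-tA}u,Q_t)$, where $Q_t=\int_0^te^{-vA}\Sigma e^{-vA^\top}dv$. We have $\|e^{-tA}\|\le e^{-\lambda t}$, and the eigenvalues of $Q_t$ are comparable to $\min\{t,1\}$. Outside a null set,
$$\|DF(u)-DF(v)\|\le C(1+\|u-v\|).$$
Thus $P_tF-\pi(F)$ and $DP_tF$ are $O(e^{-\lambda t})$, locally uniformly.

Put one derivative on $F$ and $j$ further derivatives on the Gaussian density. The latter integrate to zero, so we may subtract from $DF$ its value at a point within distance one of the Gaussian mean. This gives
$$\sup_u\|D^{1+j}P_tF(u)\|\le Ce^{-\lambda t}\min\{t,1\}^{-j/2},\qquad j=1,2.$$
By interpolation, the $\gamma$-Hölder seminorm of $D^2P_tF$ is at most $Ce^{-\lambda t}\min\{t,1\}^{-(1+\gamma)/2}$. This bound and the bound for $j=1$ are integrable in $t$. Finally, $\mathcal L\phi_F=\int_0^\infty\partial_tP_tF\,dt=\pi(F)-F$. ∎

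In particular, $\phi_F$ grows at most quadratically and $D\phi_F$ at most linearly. Vector-valued functions are treated coordinatewise. Fix $\gamma\in(1/a-1,1)$ and put $\delta_k=k^{-a\gamma/2}+k^{a-1}$. Then $\sqrt{\alpha_k}\,\delta_k\le Ck^{-1/2}$.

**Lemma A.3 (Nonlinear Abel identity).** For $F$ as in Lemma A.2,
$$\begin{aligned}F(U_k)={}&\pi(F)+\tfrac12\operatorname{tr}\big((\Sigma_k-\Sigma)D^2\phi_F(U_k)\big)+\frac{\phi_F(U_k)-\phi_F(U_{k+1})}{\alpha_k}\\&+\alpha_k^{-1/2}\mu^F_{k+1}+O\big(\delta_k(1+\|U_k\|^2)\big).\end{aligned}\tag{7}$$
Here $\mu^F$ is a martingale difference of the form
$$\mu^F_{k+1}=M_k\xi_{k+1}+O\big(\sqrt{\alpha_k}(1+\|\xi_{k+1}\|^2)\big),$$
where $M_k$ is $\mathcal F_k$-measurable and $\|M_k\|\le C(1+\|U_k\|)$.

*Proof.* Let $\varkappa_k=\sqrt{\alpha_k/\alpha_{k+1}}=1+O(1/k)$. Then
$$U_{k+1}=\bar U_k+\varkappa_k\sqrt{\alpha_k}\,\xi_{k+1},\qquad\bar U_k=\varkappa_k(I-\alpha_kA)U_k.$$
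Taylor's formula at $\bar U_k$ gives
$$\mathbb E_k\phi_F(U_{k+1})=\phi_F(\bar U_k)+\tfrac12\varkappa_k^2\alpha_k\operatorname{tr}\big(\Sigma_kD^2\phi_F(\bar U_k)\big)+O(\alpha_k^{1+\gamma/2}).$$
Expand once more at $U_k$, using $\bar U_k-U_k=-\alpha_kAU_k+O(\|U_k\|/k)$. The result is
$$\frac{\mathbb E_k\phi_F(U_{k+1})-\phi_F(U_k)}{\alpha_k}=\mathcal L\phi_F(U_k)+\tfrac12\operatorname{tr}\big((\Sigma_k-\Sigma)D^2\phi_F(U_k)\big)+O\big(\delta_k(1+\|U_k\|^2)\big).$$
This is (7) with $\mu^F_{k+1}=\alpha_k^{-1/2}\big(\phi_F(U_{k+1})-\mathbb E_k\phi_F(U_{k+1})\big)$. A first-order expansion gives the last assertion, with $M_k=\varkappa_kD\phi_F(\bar U_k)$. ∎

**Lemma A.4 (Transformed slow recursion).** Let $\phi=\phi_R$, and put
$$J_k=\frac{\beta_k}{\alpha_k}\big(HA^{-1}X_k+\alpha_k^{p/2}\phi(U_k)\big),\qquad Z_k=V_k+J_k.$$
Then
$$Z_{k+1}=(I-\beta_kB)Z_k+\beta_k\big(w_{k+1}+\alpha_k^{p/2}d_k+e_{k+1}\big),\tag{8}$$
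where
$$w_{k+1}=\zeta_{k+1}+HA^{-1}\xi_{k+1}+\alpha_k^{\rho/2}\mu^R_{k+1},\qquad d_k=\tfrac12\operatorname{tr}\big((\Sigma_k-\Sigma)D^2\phi(U_k)\big),$$
and
$$\|J_k\|\le Ck^{a/2-1}(1+\|U_k\|^2),\qquad\|e_{k+1}\|\le Ck^{-1/2}(1+\|U_k\|^2+\|U_{k+1}\|^2).\tag{9}$$
The martingale differences $w_{k+1}$ satisfy $\|w_{k+1}\|_2\asymp1$.

*Proof.* In the recursion for $V_k$, substitute the identity of [1],
$$HX_k=HA^{-1}\big(\alpha_k^{-1}(X_k-X_{k+1})+\xi_{k+1}\big),$$
and apply (7) to $R(X_k)=\alpha_k^{p/2}R(U_k)$. This gives (8). The bound on $J_k$ follows from the growth of $\phi$.

The error $e_{k+1}$ has three parts. The first is $\alpha_k^{p/2}$ times the error in (7), and the second is $BJ_k$. The third comes from the relative change $O(1/k)$ in the coefficients of $J_k$, and is $O(k^{a/2-1}(1+\|U_{k+1}\|^2))$. Each part satisfies (9).

Finally, $w_{k+1}$ equals $\zeta_{k+1}$ plus an $\mathcal F_k$-measurable matrix times $\xi_{k+1}$, up to $o(1)$ in $L^2$. Assumption 2.2 bounds its $L^2$ norm below, and Lemma A.1 bounds it above. ∎

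## B Proof of the two-sided bound

Write $v_k=\|V_k\|_2$. By (3), (9), Jensen's inequality and Lemma A.1 with $r=4$,
$$\|d_k\|_2\le Cv_k^\theta,\qquad\|e_{k+1}\|_2\le Ck^{-1/2},\qquad\|J_k\|_2\le Ck^{a/2-1}.\tag{10}$$

**Upper bound.** Let $q=q_-(\theta)$, so that $q\le1$ and $s+\theta q\ge q$. Unrolling (8) and using (6) gives
$$v_k\le Ck^{-1/2}+C\sum_{j<k}\beta_j\|\Pi_{j+1,k}\|\,j^{-s/2}v_j^\theta.$$
Put $v_n^*=\max_{k\le n}k^{q/2}v_k$. Another use of (6) yields $v_n^*\le C+C(v_n^*)^\theta$. Since $\theta<1$, the sequence $v_n^*$ is bounded.

**Lower bound.** Let $q=q_+(\theta)$, so that $q\ge1$ and $s+\theta q\ge2-q$. Suppose first that $(\rho,\theta)\ne(0,0)$, which implies $q<2-a$. For a small $\varepsilon>0$ and large $k$, set
$$\ell=k^{-q/2},\qquad m=\lfloor\varepsilon k^{2-q}\rfloor,\qquad z^*=\max_{k-m\le j\le k}\|Z_j\|_2.$$
The constants below do not depend on $\varepsilon$. On this window, $\|J_j\|_2=o(\ell)$.

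Write (8) as $Z_{i+1}=Z_i+\beta_i(w_{i+1}+\Gamma_i)$. By (10),
$$\|\Gamma_i\|_2\le C\big(z^*+k^{-s/2}(z^*+\ell)^\theta+k^{-1/2}\big)\le Ck^{q/2-1}(1+z^*/\ell).$$
Summing over the window gives
$$\sum_{i=k-m}^{k-1}\beta_i\|\Gamma_i\|_2\le C\varepsilon(\ell+z^*).\tag{11}$$

If $\|Z_k\|_2>\ell$, we are done. Otherwise, summing the recursion backwards from $k$ gives
$$z^*\le\ell+C\sqrt\varepsilon\,\ell+C\varepsilon(\ell+z^*).$$
Hence $z^*\le2\ell$ for small $\varepsilon$. The martingale sum $S=\sum_{i=k-m}^{k-1}\beta_iw_{i+1}$ is orthogonal to $Z_{k-m}$, and $\|S\|_2\ge c\sqrt\varepsilon\,\ell$. By (11),
$$\|Z_k\|_2\ge\|Z_{k-m}+S\|_2-C\varepsilon\ell\ge(c\sqrt\varepsilon-C\varepsilon)\ell.$$
Fix $\varepsilon$ so that the last coefficient is positive. Since $\|J_k\|_2=o(\ell)$, we obtain $v_k\ge c'\ell$.

If $\rho=\theta=0$, then $q=2-a$. Use the same argument on the untransformed recursion, with $Z=V$, $w=\zeta$, and
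$$\Gamma_i=-BV_i+\sqrt{\alpha_i}\big(HU_i+R(U_i)-\pi(R)\big).$$
Inequality (11) still holds, because $k^{-a/2}=k^{q/2-1}$. ∎

## C Proof that both bounds are attained

Write (4) as $\Sigma_k=\Sigma+\eta u_kG(U_k)$, where $|u_k|\le1$. Then $d_k=\eta u_kW(U_k)$. For small $\eta$ we have $\Sigma/2\preceq\Sigma_k\preceq2\Sigma$, so the noise is in $\mathcal N_\theta$. The variables $U_k$, $\mu^F_k$ and $w_k$ are bounded in every $L^r$. By Theorem 3.1, it remains to prove an upper bound for the restoring noise and a lower bound for the repelling noise.

Let $n$ be large and $k\in[n,4n]$. Then $c\le\Pi_{j,k}\le1$ for $n\le j\le k$. Call a nonnegative family $(\Delta_j)_{n\le j\le k}$ *diffusive* if, uniformly in $n$ and $k$,
$$\Big\|\max_{j:\,k-j\le l}\Delta_j\Big\|_r\le C_r\sqrt l\qquad\text{for all }l\ge n^a,\ r\ge2.$$
Sums of diffusive families are diffusive. The symbol $\Delta_j$ denotes such a family and may change between lines. Put $\Lambda_n=\max_{n\le i\le4n}(1+\|U_i\|^2)$.

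**Lemma C.1.** The following families are diffusive:

1. any nonnegative family bounded in every $L^r$;
2. $|\sum_{i=j}^{k-1}\chi_{i+1}|$, for martingale differences $\chi_i$ bounded in every $L^r$;
3. $n^{a/2}(1+\|U_j\|^2+\|U_k\|^2)$.

Moreover, $\|\Lambda_n\|_r\le C_{r,\varepsilon}n^\varepsilon$ for every $\varepsilon>0$. For any fixed $\kappa,c>0$,
$$n^{-\kappa}\Lambda_n(k-j)\le c(k-j)+\Delta_j.\tag{12}$$

*Proof.* For the first family, bound the $r$-th power of the maximum by the sum of the $r$-th powers. For the second, use the inequalities of Doob and Burkholder.

For the third, let $\Phi_{i,j}=\prod_{l=i}^{j-1}(I-\alpha_lA)$. On a block of $\lceil n^a\rceil$ steps starting at $i$, these matrices and their inverses are bounded, and $\Phi_{i,j}^{-1}X_j$ is a martingale in $j$. By Doob's inequality and Lemma A.1, the maximum of $\|U_j\|$ on a block is bounded in every $L^r$. Covering an interval of length $l\ge n^a$ by blocks gives
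$$\big\|\max_j(1+\|U_j\|^2)\big\|_r\le C_r(ln^{-a})^{1/r}.$$
This proves the third claim. Taking $r$ large gives the bound on $\Lambda_n$.

For (12), take $\Delta_j=3n(n^{-\kappa}\Lambda_n-c)_+$. It is bounded in every $L^r$, because $(x-c)_+\le x^{M+1}/c^M$ for every $M$. ∎

**Lemma C.2.** If $\eta$ is small enough, there is $c_0>0$ such that, simultaneously for all $j\in[n,k]$,
$$\sum_{i=j}^{k-1}W(U_i)\ge c_0(k-j)-n^{a/2}\Delta_j,\tag{13}$$
$$\Big|V_k-\Pi_{j,k}V_j-\sum_{i=j}^{k-1}\omega_iu_iW(U_i)\Big|\le\frac{\Delta_j+Cn^{-1/2}\Lambda_n(k-j)}n.\tag{14}$$
Here $\omega_i=\eta\beta_i\Pi_{i+1,k}\alpha_i^{p/2}\asymp n^{-1-s/2}$.

*Proof.* Choose a Lipschitz function $F$ with $0\le F\le W$ and $\pi(F)=3c_0>0$. Sum (7) from $j$ to $k-1$. For small $\eta$, each trace term has absolute value at most $c_0$.

Sum the telescoping terms by parts, using $|\alpha_i^{-1}-\alpha_{i-1}^{-1}|\le C\delta_n$. The boundary terms and the martingale sum are at most $n^{a/2}\Delta_j$, by Lemma C.1. The remaining terms are at most $C\delta_n\Lambda_n(k-j)$. By (12), this is at most $c_0(k-j)+\Delta_j$. This proves (13).

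For (14), unroll (8) from $j$ to $k$. The sum involving $e_{i+1}$ is controlled by (9). The martingale sum and the terms $J_j,J_k$ are at most $\Delta_j/n$, by Lemma C.1. ∎

**The restoring noise.** Let
$$q=\frac{2-s}{1+\theta}>1,\qquad\ell=n^{-q/2},\qquad m=n^{2-q}.$$
Then $m\ge n^a$, $\ell=\sqrt m/n$, and $n^{-s/2}\ell^\theta=m^{-1/2}$.

Take $k\in[2n,4n]$. Let $j\in[n,k]$ be the smallest index such that $V_i>\ell$ for all $j\le i<k$. For these $i$ we have $\omega_iu_i\le-c/(n\sqrt m)$. Since $W\ge0$, we can insert (13) into (14). Use $n^{a/2}\le\sqrt m$, and apply (12) with $\kappa=(q-1)/2$. For some $c_1>0$, this gives
$$V_k\le\Pi_{j,k}V_j+\frac1n\Big(\Delta_j-\frac{2c_1(k-j)}{\sqrt m}\Big).$$

If $j>n$, then $V_{j-1}\le\ell$. One step of the slow recursion and Lemma C.1(1) give $V_j\le\ell+\Delta_j/n$. If $j=n$, then $k-j\ge n$. In both cases,
$$V_k\le\big(\Pi_{n,k}|V_n|-c_1m^{-1/2}\big)_++\ell(1+\Xi),\qquad\Xi=\max_{n\le i\le k}\Big(\frac{\Delta_i}{\sqrt m}-\frac{c_1(k-i)}m\Big)\ge0.$$

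For $t\ge1$, split the range of $k-i$ dyadically. Markov's inequality gives
$$\mathbb P(\Xi>t)\le\mathbb P\Big(\max_{k-i\le tm}\Delta_i>t\sqrt m\Big)+\sum_{l\ge0}\mathbb P\Big(\max_{k-i\le2^{l+1}tm}\Delta_i>c_12^lt\sqrt m\Big)\le C_rt^{-r/2}.$$
Thus $\Xi$ is bounded in every $L^r$. The same argument applies to $-V_k$, so
$$\|V_k\|_r\le\big\|\big(\Pi_{n,k}|V_n|-c_1m^{-1/2}\big)_+\big\|_r+C_r\ell.\tag{15}$$

We use (15) twice. First,
$$\|V_{2n}\|_4\le2^{-b\beta_0}\|V_n\|_4+Cn^{-1/2}.$$
Since $b\beta_0>1/2$, it follows that $\|V_n\|_4\le Cn^{-1/2}$ along powers of two. Second, for such $n$ and all $k\in[2n,4n]$, the inequality $(x-c)_+\le x^2/c$ gives
$$\|V_k\|_2\le C\sqrt m\,\|V_n\|_4^2+C\ell\le C\ell.$$
This proves $\mathbb EV_k^2\le Ck^{-q}$.

**The repelling noise.** Let $q=s/(1-\theta)<1$, so that $s+\theta q=q$. Let $\mathcal G_n$ be the event that both of the following hold:

- $\sum_{i=n}^{2n-1}W(U_i)\ge c_0n/2$;
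- for every $k\in[n,2n]$, the left side of (14) with $j=n$ is at most $n^{-(1+q)/4}$.

The right side of (14) is $O(n^{-1/2+\varepsilon})$ in every $L^r$, and the error in (13) is $O(n^{(1+a)/2})$. Markov's inequality and a union bound give $\mathbb P(\mathcal G_n^c)\le C/n$.

Suppose $\mathcal G_n$ occurs and $V_n\ge\kappa n^{-q/2}$, where $\kappa\in(0,1)$ is fixed and $n$ is large. As long as $V_i>0$, the summands in (14) are nonnegative. Induction on $k$ therefore gives
$$V_k\ge\Pi_{n,k}V_n-n^{-(1+q)/4}\ge c\kappa n^{-q/2},\qquad n\le k\le2n.$$
Hence $u_i\ge c\kappa^\theta n^{-\theta q/2}$ throughout the window. Using (14) again, we get $V_{2n}\ge c\kappa^\theta n^{-q/2}$, with $c$ independent of $\kappa$. Choose $\kappa$ so that $c\kappa^\theta\ge\kappa$. The lower bound then propagates from $n$ to $2n$.

For every $N>k_0$, the event $\{V_N\ge1,\ \|U_N\|\le1\}$ has positive probability, because each transition is a nondegenerate Gaussian. By Lemma A.1, the bound on $\mathbb P(\mathcal G_n^c)$ holds conditionally on this event, uniformly for $n\ge N$. For large $N$, all the events $\mathcal G_{2^lN}$ therefore occur with conditional probability at least $1/2$. So, with positive probability, $V_k\ge ck^{-q/2}$ for all $k\ge N$. This proves Theorem 3.2. ∎

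## D Proof of the limit law

Let $q=q_+(\theta)$ and fix $T>0$. Put $\ell=k^{-q/2}$, $m=k^{2-q}$ and $n=k-\lfloor Tm\rfloor$, and define
$$\mathsf v_k(t)=V_{n+\lfloor tm\rfloor}/\ell,\qquad0\le t\le T.$$
Both $k/m$ and $m\alpha_k$ grow polynomially. Sum (8) from $n$ and divide by $\ell$. By (9), Lemma C.1 and Theorem 3.2, the contributions of $J_i$, $BZ_i$ and $e_{i+1}$ tend to zero in probability, uniformly in $t$.

Since $\rho>0$, the part $\alpha_i^{\rho/2}\mu^R_{i+1}$ of the martingale is negligible. Since $\theta>0$, we have $\Sigma_i\to\Sigma$ in $L^1$. The remaining increments have bounded fourth moments and conditional variances tending to $\sigma^2$. By the martingale invariance principle, applied conditionally on $\mathcal F_n$, the martingale term converges to $\beta_0\sigma\mathsf B$. Here $\mathsf B$ is a Brownian motion independent of any limit of $\mathsf v_k(0)$.

The remaining drift is the time integral of a process bounded in $L^2$. Hence $(\mathsf v_k)$ is tight and its limits are continuous.

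For bounded Lipschitz $F$, summing (7) gives
$$m^{-1}\sum_{n\le i<n+tm}F(U_i)\longrightarrow t\,\pi(F)\quad\text{in }L^1.$$
The variables $U_i$ are tight, so approximation extends this to the bounded continuous function $W$. For $W\ge0$ the sums are monotone in $t$, so the convergence is uniform in $t$, in probability. Every subsequential limit of $\mathsf v_k$ therefore solves
$$d\mathsf v=-\beta_0\eta\,\alpha_0^{p/2}\pi(W)\operatorname{sgn}(\mathsf v)|\mathsf v|^\theta\,dt+\beta_0\sigma\,d\mathsf B.$$
Moreover, $\mathbb E\mathsf v(0)^2\le C$, with $C$ independent of $T$.

The drift is continuous and decreasing, so solutions are pathwise unique and ordered by their initial values. This one-dimensional diffusion is positive recurrent, and its invariant density is the one in Proposition 3.5. Its law at time $T$ converges to that density as $T\to\infty$. By the ordering, the convergence is uniform over initial values in compact sets. Since $\mathsf v_k(T)=k^{q/2}V_k$, letting $T\to\infty$ identifies every subsequential limit of $k^{q/2}V_k$. ∎

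## E Proof of the nonlinear floor

**Lemma E.1 (Anticoncentration).** Let $\chi_1,\dots,\chi_m$ be real martingale differences with conditional variances at least $c_0>0$ and conditional fourth moments at most $C_0$. For every $\delta>0$ there is $t=t(\delta,c_0,C_0)>0$ such that, for all large $m$ and every $x$ measurable at time zero,
$$\mathbb P\Big(\Big|x+\sum_{i\le m}\chi_i\Big|\le t\sqrt m\Big)\le\delta.$$

*Proof.* Given the past, a sum $S$ of $l$ consecutive increments has mean zero, $\mathbb ES^2\ge c_0l$ and $\mathbb ES^4\le Cl^2$. Hölder's inequality gives $\mathbb ES_+=\mathbb ES_-\ge c\sqrt l$. By the Paley–Zygmund inequality, there are $c_1,p_0>0$ such that each of the events $\{\pm S\ge c_1\sqrt l\}$ has conditional probability at least $p_0$.

Fix integers $N$ and $D\ge2$. Put $m_i=\lfloor mD^{-i}\rfloor$, and let $S_i$ be $x$ plus the first $m-m_i$ increments. Choose the sign that moves $S_{i-1}$ away from zero. The event
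$$|S_i|\ge c_1\sqrt{m_{i-1}/2}$$
then has conditional probability at least $p_0$. It occurs for some $i\le N$ except with probability at most $(1-p_0)^N$.

At the first such $i$, Chebyshev's inequality shows that the last $m_i$ increments undo half of this distance with probability at most $C/D$. Choose $N$ and $D$ with $(1-p_0)^N+C/D\le\delta$, and take $t=c_1D^{-N/2}/4$. ∎

*Proof of Theorem 4.1.* Let $\ell=k^{-q/2}$ and $\mathcal E=\Omega_k\cap\{\|y_k\|\le\ell\}$. The event $\mathcal E$ depends on the end of the trajectory, so we use pathwise estimates on it. On $\mathcal U$ we have $\|h\|+\|g\|\le C(\|x\|+\|y\|)$.

**The fast iterate is small on $\mathcal E$.** Let $n=k-\lfloor\varepsilon_0k\rfloor$, where $\varepsilon_0\le1/4$ will be fixed below. Define
$$O_n=0,\qquad O_{i+1}=(1-\alpha_i)O_i+\alpha_i\xi_{i+1}.$$
Then $\|O_i\|_2\le C\sqrt{\alpha_k}$ for $n\le i\le k$. The difference $\tilde x_i=x_i-O_i$ satisfies $\tilde x_{i+1}=\tilde x_i+\alpha_i(h(x_i,y_i)+O_i)$. By (5) and Young's inequality, there is $c_2>0$ such that, on $\Omega_k$ and for large $k$,
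$$\|\tilde x_{i+1}\|^2\le(1-c_2\alpha_k)\|\tilde x_i\|^2+C\alpha_k\big(\|O_i\|^2+\|y_i\|^2\big).$$

Put
$$\varpi_i=\sqrt{\alpha_k}+e^{-c_2\alpha_k(i-n)/4},\qquad\Theta=\max_{n\le i\le k}\frac{\|y_i\|}{\varpi_i},$$
$$N_i^2=\|O_i\|^2+\sum_{j=n}^{i-1}\alpha_ke^{-c_2\alpha_k(i-j)}\|O_j\|^2.$$
Then $\|N_i\|_2\le C\sqrt{\alpha_k}$. Also, $\varpi_j\le e^{c_2\alpha_k(i-j)/4}\varpi_i$ for $j\le i$. Iterating the inequality for $\tilde x_i$, and using the boundedness of $\mathcal U$, gives
$$\|x_i\|\le C\big((1+\Theta)\varpi_i+N_i\big).\tag{16}$$

Now sum the slow recursion backwards from $k$. Since $\varpi_i$ decreases, on $\mathcal E$ we have
$$\|y_j\|\le\ell+S^*+\frac Ck\sum_{i=n}^{k-1}N_i+C\varepsilon_0(1+\Theta)\varpi_j,\qquad S^*=\max_{n\le l\le k}\Big\|\sum_{i=l}^{k-1}\beta_i\zeta_{i+1}\Big\|.$$
Here $C$ does not depend on $\varepsilon_0$, and $\ell+\|S^*\|_2\le Ck^{-1/2}$. Fix $\varepsilon_0$ with $C\varepsilon_0\le1/2$. Dividing by $\varpi_j\ge\sqrt{\alpha_k}$ and maximizing over $j$ yields $\|\Theta\mathbf 1_{\mathcal E}\|_2\le C$. By (16),
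$$\|x_i\mathbf 1_{\mathcal E}\|_2\le C\sqrt{\alpha_k}\qquad\text{for }k-\varepsilon_0k/2\le i\le k.\tag{17}$$

**The last steps are dominated by noise.** Let $C_H=HA^{-1}$ if $\rho>0$, and $C_H=0$ if $\rho=0$. In both cases (5) gives
$$\|g+C_Hh\|\le C(\|x\|^p+\|y\|).$$
For a small $\varepsilon\le\varepsilon_0/2$, put
$$m=\lfloor\varepsilon k^{2-q}\rfloor,\qquad S_j=\sum_{i=j}^{k-1}\beta_i(\zeta_{i+1}+C_H\xi_{i+1}),\qquad\Upsilon=\max_{k-m\le j\le k}\|y_j\mathbf 1_{\mathcal E}\|_1.$$
Sum the increments of $y_i+(\beta_i/\alpha_i)C_Hx_i$, and use (17) and $p\le2$. For $k-m\le j\le k$, this gives
$$\|(y_k-y_j-S_j)\mathbf 1_{\mathcal E}\|_1\le C\frac mk\big(k^{-s/2}+\Upsilon\big)+C\|C_H\|k^{a/2-1}\le C\varepsilon(\ell+\Upsilon)+o(\ell).$$
The last step uses $q\ge\max\{1,2-s\}$, together with $q<2-a$ when $\rho>0$.

Since $\|S_j\|_1\le C\ell$, it follows that $\Upsilon\le C\ell$ for small $\varepsilon$. Hence, for large $k$,
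$$\|(y_k-y_{k-m}-S_{k-m})\mathbf 1_{\mathcal E}\|_1\le C\varepsilon\ell,$$
with $C$ independent of $\varepsilon$.

Fix $\delta>0$. Apply Lemma E.1 to the first coordinate of $k(y_{k-m}+S_{k-m})$. It gives $t\in(0,1)$, independent of $\varepsilon$, such that for large $k$,
$$\mathbb P\big(\|y_{k-m}+S_{k-m}\|\le2t\sqrt\varepsilon\,\ell\big)\le\delta.$$
Markov's inequality now gives
$$\limsup_{k\to\infty}\mathbb P\big(\Omega_k\cap\{\|y_k\|\le t\sqrt\varepsilon\,\ell\}\big)\le\delta+C\sqrt\varepsilon/t.$$
The right side is at most $2\delta$ for small $\varepsilon$, which proves the first assertion. If the iterates converge to the origin with positive probability, then $\liminf_k\mathbb P(\Omega_k)>0$, and the mean-square bound follows. ∎

*Proof of Corollary 4.2.* The bound $\mathbb E\|Y_k\|^2\le C(k^{-1}+k^{-s})$ of [1, Theorem 3.1] gives $q\ge\min\{1,s\}$.

The normal form satisfies (5). Lemma A.1 gives $\sum_k\mathbb E\|X_k\|^4\le C\sum_k\alpha_k^2<\infty$, so $HX_k+R(X_k)\to0$ almost surely. Its contribution to $Y_k$ therefore tends to zero. The contribution of $\zeta$ tends to zero almost surely by supermartingale convergence, since $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$. Theorem 4.1 then gives $q\le\max\{1,2-s\}$.

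Conversely, Corollary 3.3 with $\theta=0$, applied to the drift of Example 3.4, realizes every exponent in the interval. ∎
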